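\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{The Sample Complexity of Product Testing\\ with Single-Copy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
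Product testing, the counterpart of joint independence testing in quantum learning theory, asks whether an unknown pure state of $n$ subsystems of dimension $d$ is a tensor product or is $\eps$-far from every tensor product. When two copies can be measured together, $O(\eps^{-2})$ copies are enough. Much less is known when the copies have to be measured one at a time, and even the dependence on $n$ has been open. In this paper, we show that the sample complexity in this model is of order
$\min\{\sqrt{nd}\,\eps^{-2},(nd)^{2/3}\eps^{-4/3}\}+\eps^{-2}$,
up to absolute constants, for all $n,d\ge2$ and $\eps\le1/60$. The lower bound covers all adaptive single-copy strategies. The upper bound needs only three rounds of measurements on individual subsystems.
\end{abstract}

\section{Introduction}\label{sec:intro}
Deciding from samples whether the parts of a system are independent is one of the basic tasks of statistics and learning theory, and for discrete distributions its sample complexity is well understood \citep{batu01,acharya15,diakonikolas16}. In quantum learning theory the samples are copies of an unknown state, and the corresponding task is called \emph{product testing} \citep{montanaro16}. Formally, given copies of a unit vector $\psi\in(\C^d)^{\otimes n}$, one has to decide whether
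\begin{equation}\label{eq:product}
\psi=\phi_1\otimes\cdots\otimes\phi_n\quad\text{for some }\phi_1,\ldots,\phi_n\in\C^d,
\end{equation}
or $\psi$ is at trace distance at least $\eps$ from all such states. \citet{harrow13} proved that $O(\eps^{-2})$ copies suffice, whatever $n$ and $d$ are. Their analysis has been sharpened \citep{soleimanifar22,beckey26}, and related ideas have led to tolerant testers \citep{bao26}. The companion problem of learning the closest product state is studied by \citet{bakshi25}.

The test of Harrow and Montanaro measures two copies jointly, so it needs a quantum memory. A learner without one is limited to \emph{single-copy} measurements: it measures each copy on arrival and keeps only the classical outcome. The price of this restriction is a central theme of the area \citep{bubeck20,chen21,aharonov22}. For product testing it was investigated by \citet{beckey25}. They proved a lower bound that grows with $d$, gave a non-adaptive tester that measures each subsystem separately and uses $O(n\log n\,\sqrt d\,\eps^{-2})$ copies, and left the optimal complexity open. For $d=2$, an adaptive tester with $O(n\eps^{-2})$ copies and measurements across subsystems follows from product state learning. This is noted by \citet{senge26}, who also reports a claim, checked by simulation, on the question of whether $O(n\sqrt d\,\eps^{-2})$ copies suffice in general. \citet{akresh26} obtained lower bounds for purity and product testing with a sharp dependence on the dimension. We know of no earlier lower bound for testing \eqref{eq:product} that grows with $n$.

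Our \textbf{goal} is to determine the single-copy sample complexity as a function of all three parameters. The answer, shown in Table~\ref{tab:summary}, has the following \textbf{consequences}:
\begin{enumerate}
\item for fixed small $\eps$, the complexity is $\Theta(\sqrt{nd})$, the square root of the number of parameters of a product state, so it is unbounded in $n$ even for qubits;
\item measurements that are entangled across the subsystems, and adaptivity beyond three rounds, save at most a constant factor;
\item the dependence on $\eps$ has two transitions, and the advantage of a quantum memory disappears once $\eps\le1/(nd)$.
\end{enumerate}

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} defines the measurement models. The results are stated and discussed in Section~\ref{sec:results}, and proved in Section~\ref{sec:proofs}.

\begin{table}[t]
\centering
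\begin{tabular}{@{}lcc@{}}
\toprule
Range of $\eps$ & Single-copy measurements & Unrestricted measurements\\
\midrule
$\eps\ge(nd)^{-1/4}$ & $\Theta\big(\sqrt{nd}\,\eps^{-2}\big)$ & $\Theta(\eps^{-2})$\\[1mm]
$(nd)^{-1}\le\eps\le(nd)^{-1/4}$ & $\Theta\big((nd)^{2/3}\eps^{-4/3}\big)$ & $\Theta(\eps^{-2})$\\[1mm]
$\eps\le(nd)^{-1}$ & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{Number of copies needed for product testing, for $\eps\le1/60$. The middle column is Corollary~\ref{cor:main}. The upper bound in the last column is due to \citet{harrow13}.}
\label{tab:summary}
\end{table}

\section{Definitions and Notation}\label{sec:notation}
Throughout, $n,d\ge2$ and $[n]:=\{1,\ldots,n\}$. We write $a\lesssim b$ or $a=O(b)$ if $a\le Kb$ for an absolute constant $K$. The adjoint of $x$ is $x^*$, its entrywise conjugate is $\bar x$, and $\ip xy=x^*y$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The covariance matrix of a complex random vector is $\Cov(Z):=\E(Z-\E Z)(Z-\E Z)^*$.

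A \emph{state} is a unit vector $x$, and $P_x:=xx^*$. The trace distance between two states is
\[
D(x,y):=\sqrt{1-|\ip xy|^2}=\|P_x-P_y\|.
\]
It equals the distance from $x$ to the line $\C y$, and it bounds the total variation distance between the outcomes of any measurement on $x$ and on $y$. For tensor products,
\begin{equation}\label{eq:Dprod}
\max_iD(x_i,y_i)^2\le D(\otimes_ix_i,\otimes_iy_i)^2\le\sum_iD(x_i,y_i)^2.
\end{equation}
A \emph{measurement} is a positive operator-valued measure. The $n$ tensor factors of $(\C^d)^{\otimes n}$ are called \emph{sites}. On a space of $T$ copies, $F_{tu}$ swaps copies $t$ and $u$, with $F_{tt}:=I$. For $\Gamma\subseteq[T]$, $X^\Gamma$ is the partial transpose of $X$ on the copies in $\Gamma$. Recall that $\tr(AX)=\tr(A^\Gamma X^\Gamma)$.

Let $\psi\in(\C^d)^{\otimes n}$ be a state. Its reduced density matrix on $L\subseteq[n]$ is $\rho_L$, and $p_L:=1-\|\rho_L\|$. For $L=\{i\}$ we write $\rho_i$ and $p_i$. We use three measures of dependence:
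\[
\Delta(\psi):=\min_{\theta\text{ product}}D(\psi,\theta)^2,\qquad
S(\psi):=\sum_{i=1}^np_i,\qquad
h(\psi):=\|(I-\Pi)\psi^{\otimes2}\|^2,
\]
where $\Pi$ projects onto the vectors that are symmetric under the exchange of the two copies at every site separately. They satisfy
\begin{equation}\label{eq:compare}
p_L\le\Delta\le S\quad\text{for all }L\subseteq[n].
\end{equation}
The first inequality holds because $\|\rho_L\|$ is the largest squared overlap of $\psi$ with a state that factorizes between $L$ and its complement. The second is a union bound for the commuting projections onto top eigenvectors of the $\rho_i$. We also use the following result of \citet[Theorem~1 and Lemma~2]{harrow13}:
\begin{equation}\label{eq:HM}
h=1-2^{-n}\sum_{L\subseteq[n]}\tr\rho_L^2,\qquad \Delta-\Delta^{3/2}-\Delta^2\le h\le2\Delta.
\end{equation}

\section{Problem Formulation}\label{sec:problem}
We consider three classes of testers. The middle one is the object of interest, while the other two are used for the upper and the lower bound.

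\begin{definition}[Product testers]\label{def:tester}
An \emph{$\eps$-tester} with $T$ copies is a procedure that receives $\psi^{\otimes T}$, accepts with probability at least $2/3$ if $\Delta(\psi)=0$, and rejects with probability at least $2/3$ if $\Delta(\psi)\ge\eps^2$. Its acceptance probability is $\tr(AP_\psi^{\otimes T})$ for an operator $0\preceq A\preceq I$. The tester is called
\begin{itemize}
\item \emph{single-copy}, if it measures the copies one by one, choosing each measurement on $(\C^d)^{\otimes n}$ as a function of the earlier outcomes and of its own randomness;
\item \emph{local}, if it is single-copy and each of its measurements is a tensor product of measurements on the sites;
\item \emph{PPT} (positive partial transpose), if $0\preceq A^\Gamma\preceq I$ for every $\Gamma\subseteq[T]$.
\end{itemize}
The least possible $T$ in these classes is denoted by $T_{\rm sc}$, $T_{\rm loc}$ and $T_{\rm ppt}$, respectively. A single-copy tester has $r$ \emph{rounds} if its copies form $r$ batches and each measurement depends on outcomes from earlier batches only.
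\end{definition}

\begin{remark}\label{rem:classes}
\leavevmode
\begin{itemize}
\item[(i)] \textbf{Relations.} For a single-copy tester, both $A$ and $I-A$ are sums or integrals of tensor products of $T$ positive semidefinite operators. Partial transposes preserve this form. Hence
\begin{equation}\label{eq:chain}
T_{\rm ppt}\le T_{\rm sc}\le T_{\rm loc}.
\end{equation}
\item[(ii)] \textbf{Invariance.} The set of PPT operators $A$ is closed and convex. It is invariant under conjugation by $U^{\otimes T}$ for every unitary $U$ on $(\C^d)^{\otimes n}$, even if $U$ entangles the sites. Indeed, the partial transpose only replaces $U$ by $\bar U$ on the copies in $\Gamma$.
\item[(iii)] \textbf{Amplification.} The majority vote of independent runs of a PPT tester is PPT, because both of its outcome operators are sums of tensor products of $A$ and $I-A$.
\end{itemize}
\end{remark}

In view of \eqref{eq:chain}, our \textbf{goal} is to prove a lower bound on $T_{\rm ppt}$ and a matching upper bound on $T_{\rm loc}$.

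\section{Main Results}\label{sec:results}
Define
\[
\tau(n,d,\eps):=\min\left\{\frac{\sqrt{nd}}{\eps^2},\ \frac{(nd)^{2/3}}{\eps^{4/3}}\right\}+\frac1{\eps^2}.
\]
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
For all $n,d\ge2$ and $0<\eps\le1/60$, we have $T_{\rm ppt}\gtrsim\tau(n,d,\eps)$.
\end{theorem}

The PPT relaxation is a standard tool in quantum data hiding \citep{divincenzo02}, and \citet{akresh26} showed that it gives sharp dimension dependence for single-copy testing. Our hard instance is a random product state evolved for a short time by a Brownian circuit \citep{lashkari13}. By Remark~\ref{rem:classes}(ii), only the derivative of this evolution at time zero has to be bounded. An identity for Haar averages rewrites the derivative entirely in terms of coherences between different copies. We then split the copies at random, as in the usual decoupling argument \citep[Section~6.1]{vershynin18}, and transpose one part. What remains is an average of rank-one operators of small norm.

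The next result shows that the bound is attained by local testers.

\begin{theorem}\label{thm:upper}
Let $n,d\ge2$ and $0<\eps<1$.
\begin{itemize}
\item[(i)] There is a local $\eps$-tester with two rounds and $O(\sqrt{nd}\,\eps^{-2})$ copies.
\item[(ii)] If $\eps\le(nd)^{-1/4}$, there is a local $\eps$-tester with three rounds and $O\big((nd)^{2/3}\eps^{-4/3}+\eps^{-2}\big)$ copies.
\end{itemize}
\end{theorem}

Part (i) improves the bound of \citet{beckey25} by a factor $\sqrt n\log n$, at the cost of one adaptive step. Like their tester, it detects impurity of the $\rho_i$, but it controls only the error of the sum over the sites. For large $d$ it uses the random-basis collision statistic analyzed by \citet{anshu22}. Otherwise it first learns each site roughly and then measures relative to the estimate, an idea familiar from adaptive tomography \citep{mahler13,chen23}. Part (ii) uses a different statistic, a covariance across a random bipartition of the sites.

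The main difficulty in both parts is that the sites can be strongly correlated when $\psi$ is not a product. The following example shows that a direct variance calculation is not enough.

\begin{example}\label{ex:rare}
Let $d=2$, $n\ge3$, $\eps\le1/2$, and let $b_x$, $x\in\{0,1\}^n$, be the standard basis. Take
\[
\psi=\sqrt{1-\eps^2-\eps^2/n}\;b_{0\ldots0}+\eps\,b_{110\ldots0}+\eps n^{-1/2}\,b_{1\ldots1}.
\]
The number of ones in a standard basis measurement has mean $3\eps^2$ and variance $(n+4)\eps^2-9\eps^4\ge n\eps^2$. Chebyshev's inequality would therefore ask for order $n\eps^{-2}$ copies to estimate the mean. Lemma~\ref{lem:screen} deals with such rare branches: either they are detected, or they can be deleted from $\psi$.
\end{example}

The minimum in $\tau$ equals its first term exactly when $\eps\ge(nd)^{-1/4}$. Hence \eqref{eq:chain} and the two theorems give a full characterization.

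\begin{corollary}\label{cor:main}
For all $n,d\ge2$ and $0<\eps\le1/60$, each of $T_{\rm ppt}$, $T_{\rm sc}$ and $T_{\rm loc}$ is $\Theta(\tau(n,d,\eps))$.
\end{corollary}

\begin{remark}
We have not optimized the constants, including $1/60$. The results do not determine the complexity of testers that are restricted to one round.
\end{remark}

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:aux} collects three lemmas, which are used for the upper bounds in Sections~\ref{sec:upper1} and~\ref{sec:upper2}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
The proof has five steps. We define a random evolution $\psi_s$ of a random product state (Step~1) and show that it leaves the product states quickly (Step~2). We then compute the derivative of $\E P_{\psi_s}^{\otimes T}$ at $s=0$ (Step~3), show that PPT operators barely detect it (Step~4), and integrate (Step~5).

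\medskip\noindent\textbf{Step 1: the evolution.}
Fix an orthonormal basis $\mathcal H$ of the Hermitian matrices on $\C^d\otimes\C^d$. It has $d^4$ elements and satisfies
\begin{equation}\label{eq:basis}
\sum_{H\in\mathcal H}HXH=\tr(X)I,\qquad\sum_{H\in\mathcal H}H\otimes H=F_{12}.
\end{equation}
Let $H_{ij}$ be $H$ acting on the sites $i<j$, and let $\tilde H_{ij}$ be the sum of its actions on the $T$ copies. Put
\[
\Lc_{ij}(X):=\sum_{H\in\mathcal H}\Big(\tilde H_{ij}X\tilde H_{ij}-\tfrac12\tilde H_{ij}^2X-\tfrac12X\tilde H_{ij}^2\Big),\qquad
\Lc:=\frac1{\binom n2(d-1)^2}\sum_{i<j}\Lc_{ij}.
\]
For each $s\ge0$ there is a random unitary $U_s$ on $(\C^d)^{\otimes n}$ such that, for every $T$,
\begin{equation}\label{eq:semigroup}
e^{s\Lc}(X)=\E\,U_s^{\otimes T}X(U_s^*)^{\otimes T}.
\end{equation}
Indeed, multiply $K$ independent unitaries $\exp\big(\pm\mathrm i\,d^2(d-1)^{-1}\sqrt{s/K}\,H_{ij}\big)$, with the sign, the pair $(i,j)$ and $H$ chosen uniformly. On average, each acts as $\mathrm{id}+(s/K)\Lc+o(1/K)$. Any weak limit point of the product as $K\to\infty$ satisfies \eqref{eq:semigroup}.

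Let $\phi_1,\ldots,\phi_n$ be independent Haar random states in $\C^d$, independent of $U_s$. Set
\[
\phi:=\otimes_i\phi_i,\qquad\psi_s:=U_s\phi,\qquad\Omega_s:=\E P_{\psi_s}^{\otimes T}=e^{s\Lc}(\Omega_0).
\]

We need the action of $\Lc_{ij}$ on copies of a state $x$ of the two sites $i,j$. Let $x[y]_t$ denote $x^{\otimes T}$ with its $t$-th factor replaced by $y$, and put $\Xi(y):=\sum_tx[y]_t$. Then $\tilde H_{ij}x^{\otimes T}=\Xi(Hx)$. By \eqref{eq:basis}, $\sum_H\Xi(Hx)\Xi(Hx)^*$ is the sum of $\Xi(y)\Xi(y)^*$ over any orthonormal basis of $\C^d\otimes\C^d$, and $\sum_H\tilde H_{ij}^2x^{\otimes T}=(Td^2+T(T-1))x^{\otimes T}$. Since $\Xi(x)=Tx^{\otimes T}$, we get
\begin{equation}\label{eq:generator}
\Lc_{ij}(P_x^{\otimes T})=\sum_y\big(\Xi(y)\Xi(y)^*-TP_x^{\otimes T}\big),
\end{equation}
where $y$ runs over an orthonormal basis of $x^\perp$. For $x=\phi_i\otimes\phi_j$ we use the basis made of the three families
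\begin{equation}\label{eq:families}
a\otimes\phi_j,\qquad\phi_i\otimes b,\qquad a\otimes b,
\end{equation}
where $a$ and $b$ run over orthonormal bases of $\phi_i^\perp$ and $\phi_j^\perp$.

\medskip\noindent\textbf{Step 2: the evolved state is far from product.}
We claim that
\begin{equation}\label{eq:far}
\P\big(\Delta(\psi_s)\ge s/8\big)\ge1/12800\qquad\text{for }0<s\le1/400.
\end{equation}
Condition on $\phi$ and take $T=2$. Then $\|\sum_H\tilde H_{ij}^2\|\le2d^2+2\le10(d-1)^2$, so $\Lc$ has norm at most $20$ with respect to the trace norm. As $e^{s\Lc}$ is a contraction in that norm, Taylor's formula gives, for every projection $Q$,
\begin{equation}\label{eq:taylor}
\big|\E\tr(QP_{\psi_s}^{\otimes2})-\tr(QP_\phi^{\otimes2})-s\tr\big(Q\Lc(P_\phi^{\otimes2})\big)\big|\le200s^2.
\end{equation}

First let $Q=I-\Pi$. It annihilates $\phi^{\otimes2}$ and the vectors $\Xi(y)$ from the first two families in \eqref{eq:families}. For the third family, $\Xi(a\otimes b)=a_+\otimes b_++a_-\otimes b_-$, where $a_\pm=(a\otimes\phi_i\pm\phi_i\otimes a)/\sqrt2$ lives on the two copies of site $i$, and $b_\pm$ is defined likewise. Hence $\|Q\,\Xi(a\otimes b)\|=1$, and \eqref{eq:generator} gives $\tr(Q\Lc(P_\phi^{\otimes2}))=1$. By \eqref{eq:taylor}, $\E h(\psi_s)\ge s-200s^2\ge s/2$.

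Next let $Q=(I-P_\phi)^{\otimes2}$. It annihilates $\phi^{\otimes2}$ and every $\Xi(y)$, so \eqref{eq:taylor} gives $\E D(\psi_s,\phi)^4\le200s^2$. By \eqref{eq:HM}, $h(\psi_s)\le2\Delta(\psi_s)\le2D(\psi_s,\phi)^2$, and thus $\E h(\psi_s)^2\le800s^2$.

The Paley--Zygmund inequality now yields $\P(h(\psi_s)\ge s/4)\ge(s/2)^2/(4\cdot800s^2)=1/12800$. Since $h\le2\Delta$, this proves \eqref{eq:far}.

\medskip\noindent\textbf{Step 3: the derivative at time zero.}
Let $T$ be arbitrary again. For a Haar random state $x\in\C^d$ and $t,u\in[T]$, define the single-site operators
\[
\omega_T:=\E P_x^{\otimes T},\qquad R_{tu}:=\frac1{d-1}\,\E\sum_ax[a]_t\,x[a]_u^*,
\]
where $a$ runs over an orthonormal basis of $x^\perp$. The key identity is
\begin{equation}\label{eq:key}
\sum_{u=1}^TR_{tu}=\omega_T\qquad\text{for every }t\in[T].
\end{equation}
To prove it, note that $R_{tu}=R_{tt}F_{tu}$ and $(d-1)R_{tt}=I_t\otimes\omega_{T-1}-\omega_T$, where $I_t$ is the identity on copy $t$. Moreover, $\omega_T$ is the sum of all $T!$ permutation operators divided by $d(d+1)\cdots(d+T-1)$ \citep{harrow13church}. The transpositions $(t\,u)$, $u\in[T]$, represent the cosets of the stabilizer of $t$. Therefore
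\[
(I_t\otimes\omega_{T-1})\sum_uF_{tu}=(d+T-1)\,\omega_T,\qquad\omega_T\sum_uF_{tu}=T\omega_T,
\]
and subtracting gives \eqref{eq:key}.

Write $R^{i}_{tu}$ for the operator with factor $R_{tu}$ at site $i$ and $\omega_T$ at all other sites. Write $R^{ij}_{tu,tv}$ for the one with $R_{tu}$ at site $i$, $R_{tv}$ at site $j$ and $\omega_T$ elsewhere. Take expectations in \eqref{eq:generator}. The first two families in \eqref{eq:families} contribute zero by \eqref{eq:key}, and the third gives
\[
\Lc(\Omega_0)=\binom n2^{-1}\sum_{i<j}\Big(\sum_{t,u}R^{ij}_{tu,tu}-T\Omega_0\Big).
\]
In the terms with $u=t$, substitute $R_{tt}=\omega_T-\sum_{u\ne t}R_{tu}$ at both sites. The multiples of $\Omega_0$ cancel, and we obtain
\[
\Lc(\Omega_0)=-\frac2n\sum_i\sum_{t}\sum_{u\ne t}R^i_{tu}
+\binom n2^{-1}\sum_{i<j}\sum_t\sum_{u,v\ne t}(1+\mathbf 1_{u=v})\,R^{ij}_{tu,tv}.
\]
Let $\Gamma$ be a uniformly random subset of $[T]$. For $u,v\ne t$ we have $\P(t\notin\Gamma,\,u\in\Gamma)=1/4$ and $\P(t\notin\Gamma,\,u,v\in\Gamma)=(1+\mathbf 1_{u=v})/8$. Hence
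\begin{equation}\label{eq:decoupled}
\Lc(\Omega_0)=8\,\E X_\Gamma,\qquad
X_\Gamma:=-\frac1n\sum_i\sum_{t\notin\Gamma}\sum_{u\in\Gamma}R^i_{tu}
+\binom n2^{-1}\sum_{i<j}\sum_{t\notin\Gamma}\sum_{u,v\in\Gamma}R^{ij}_{tu,tv}.
\end{equation}

\medskip\noindent\textbf{Step 4: the partial transpose.}
Fix $\Gamma$ and let $k=|\Gamma|$. Let $\Phi$ be the state that equals $\bar\phi$ on the copies in $\Gamma$ and $\phi$ on the others. For $t\notin\Gamma$ and $u\in\Gamma$, the operator $\phi_i[a]_t\,\phi_i[a]_u^*$ has the factor $a\phi_i^*$ on copy $t$ and the factor $\phi_ia^*$ on copy $u$. The transpose of the latter is $\bar a\bar\phi_i^{\,*}$. So after the partial transpose, both occurrences of $a$ are in the left vector. Since the $\phi_i$ are independent, it follows that
\[
(X_\Gamma)^\Gamma=\E\Big[\Big(-\frac{w_1}{n(d-1)}+\frac{w_2}{\binom n2(d-1)^2}\Big)\Phi^*\Big],
\]
with the following vectors $w_1$ and $w_2$.
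\begin{itemize}
\item $w_1$ is a sum over $(i,a,t,u)$. Its terms are obtained from $\Phi$ by placing $a$ and $\bar a$ at site $i$ of copies $t$ and $u$.
\item $w_2$ is a sum over $(i<j,a,b,t,u,v)$. Its terms have, in addition, $b$ and $\bar b$ at site $j$ of copies $t$ and $v$.
\end{itemize}
Different index tuples give different members of one orthonormal product basis. Thus
\[
\|w_1\|^2=n(d-1)(T-k)k,\qquad\|w_2\|^2=\tbinom n2(d-1)^2(T-k)k^2.
\]
If $A$ is PPT then $\|A^\Gamma\|\le1$, and so
\[
|\tr(AX_\Gamma)|\le\sqrt{\frac{(T-k)k}{n(d-1)}}+\sqrt{\frac{(T-k)k^2}{\binom n2(d-1)^2}}.
\]
Now use $(T-k)k\le T^2/4$, $(T-k)k^2\le4T^3/27$, $\binom n2\ge n^2/4$ and $d-1\ge d/2$. By \eqref{eq:decoupled},
\begin{equation}\label{eq:speed}
|\tr(A\Lc(\Omega_0))|\le\frac{6T}{\sqrt{nd}}+\frac{13T^{3/2}}{nd}\qquad\text{for every PPT operator }A.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
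Consider a PPT $\eps$-tester with acceptance operator $A$. By Remark~\ref{rem:classes}(iii), we may assume that it errs with probability at most $10^{-5}$, at the cost of a constant factor in $T$. By \eqref{eq:semigroup},
\[
\frac{\mathrm d}{\mathrm ds}\tr(A\Omega_s)=\tr\big(A_s\Lc(\Omega_0)\big),\qquad A_s:=\E\,(U_s^*)^{\otimes T}AU_s^{\otimes T}.
\]
The operator $A_s$ is PPT by Remark~\ref{rem:classes}(ii), so \eqref{eq:speed} bounds this derivative for all $s$. Take $s=8\eps^2\le1/400$. By \eqref{eq:far},
\[
6\cdot10^{-5}\le\frac{1-10^{-5}}{12800}-10^{-5}\le\tr(A\Omega_0)-\tr(A\Omega_s)\le8\eps^2\Big(\frac{6T}{\sqrt{nd}}+\frac{13T^{3/2}}{nd}\Big).
\]
Hence $T\gtrsim\min\{\sqrt{nd}\,\eps^{-2},(nd)^{2/3}\eps^{-4/3}\}$.

Finally, in the notation of Example~\ref{ex:rare}, the state $\sqrt{1-\eps^2}\,b_{0\ldots0}+\eps\,b_{110\ldots0}$ has $\Delta\ge p_1=\eps^2$. By \eqref{eq:Dprod}, its $T$-th tensor power is within $\eps\sqrt T$ of that of $b_{0\ldots0}$. So every $\eps$-tester has $T\ge1/(9\eps^2)$. \qed

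\subsection{Auxiliary Results}\label{sec:aux}
The \emph{Haar measurement} on $\C^d$ has the operator density $d\,P_u$ with respect to the uniform distribution on unit vectors $u$. When it is applied to a density matrix $\sigma$ and returns $u$, we put $\hat\sigma:=(d+1)P_u-I$. The following properties are standard \citep{guta20,huang20}, and we include the short proof.

\begin{lemma}\label{lem:haar}
\leavevmode
\begin{itemize}
\item[(i)] $\E\hat\sigma=\sigma$, and $\E|x^*\hat\sigma y|^2\le14$ for all unit vectors $x,y$.
\item[(ii)] Let $\sigma=P_\phi$, and let $e$ be a top eigenvector of the average of $T$ independent copies of $\hat\sigma$. Then $\P(D(e,\phi)^2>z)\le2\cdot81^d\exp(-cTz)$ for all $z>0$ and an absolute constant $c>0$. In particular, $\E D(e,\phi)^2\lesssim d/T$.
\end{itemize}
\end{lemma}

\begin{proof}
Unbiasedness follows from $\omega_2=(I+F_{12})/(d(d+1))$. The outcome $u$ has density $d\,u^*\sigma u$. By H\"older's inequality and the Haar moments $\int|\ip xu|^{2k}\,\mathrm du=k!/(d\cdots(d+k-1))$, we have $\E\big((d+1)|\ip xu|^2\big)^k\le(k+1)!$. With $k=2$ and the Cauchy--Schwarz inequality, $\E|x^*\hat\sigma y|^2\le2\cdot6+2$.

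For (ii), let $B$ be the average minus $\sigma$. The moment bound shows that $x^*\hat\sigma x$ is sub-exponential with an absolute constant. Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $81^d$, gives $\P(\|B\|>\eta)\le2\cdot81^d\exp(-4cT\eta^2)$ for $\eta\le1$. Since $e^*(\sigma+B)e\ge\phi^*(\sigma+B)\phi$, we have $D(e,\phi)^2\le\tr(B(P_e-P_\phi))\le2\|B\|D(e,\phi)$. Thus $D(e,\phi)\le2\|B\|$, and the claim follows.
\end{proof}

Fix states $e=(e_1,\ldots,e_n)$ in $\C^d$. From one copy of $\psi$ we can obtain either of two random vectors by a local measurement.
\begin{itemize}
\item Measuring $\{P_{e_i},I-P_{e_i}\}$ at each site gives $Y\in\{0,1\}^n$, where $Y_i=1$ stands for the second outcome. We put $q_i:=\E Y_i=1-e_i^*\rho_ie_i\ge p_i$ and $N:=\sum_iY_i$.
\item The Haar measurement at each site gives $X:=(\hat\rho_ie_i)_{i\in[n]}\in\C^{nd}$. By Lemma~\ref{lem:haar}(i), $\E X=(\rho_ie_i)_{i\in[n]}$ and $\tr\Cov(X)\le14nd$.
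\end{itemize}
The next lemma limits the correlations between the sites in terms of $S=S(\psi)$.

\begin{lemma}\label{lem:fluct}
\leavevmode
\begin{itemize}
\item[(i)] If $O=\sum_iO_i$ and $O_i$ acts on site $i$, then $\|(O-\ip\psi{O\psi})\psi\|^2\lesssim(1+S)\sum_i\|O_i\|^2$.
\item[(ii)] $\|\Cov(X)\|\lesssim1+S$ and $\|\Cov(Y)\|\lesssim1+S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By splitting into Hermitian and anti-Hermitian parts, we may assume that each $O_i$ is Hermitian. Let $\phi_i$ be a top eigenvector of $\rho_i$ and $Q_i:=I-P_{\phi_i}$. Subtracting a scalar from $O_i$ does not change the left side, so at the cost of doubling $\|O_i\|$ we may assume $\phi_i^*O_i\phi_i=0$. Then
\[
O_i=B_i+B_i^*,\qquad B_i:=(P_{\phi_i}+Q_i/2)\,O_iQ_i.
\]
Here $\|B_i\|\le\|O_i\|$ and $\|B_i\psi\|\le\|O_i\|\sqrt{p_i}$. With $B=\sum_iB_i$, the Cauchy--Schwarz inequality gives $\|B\psi\|^2\le S\sum_i\|O_i\|^2$. Operators on different sites commute, so
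\[
\|B^*\psi\|^2=\|B\psi\|^2+\sum_i\ip\psi{(B_iB_i^*-B_i^*B_i)\psi}\le(1+S)\sum_i\|O_i\|^2.
\]
The claim follows from $\|(O-\ip\psi{O\psi})\psi\|\le\|O\psi\|\le\|B\psi\|+\|B^*\psi\|$.

(ii) Let $w=(w_i)\in\C^{nd}$, $Z_i:=w_i^*\hat\rho_ie_i$ and $O_i:=e_iw_i^*$. By unbiasedness, the integral of $Z_i$ against the measurement at site $i$ is $O_i$. Hence $\E Z_i=\ip\psi{O_i\psi}$, and $\E\bar Z_iZ_j=\ip{O_i\psi}{O_j\psi}$ for $i\ne j$. By (i) and Lemma~\ref{lem:haar}(i),
\[
w^*\Cov(X)w\le\|(O-\ip\psi{O\psi})\psi\|^2+\sum_i\E|Z_i|^2\lesssim(1+S)\|w\|^2.
\]
For $Y$, use $w\in\C^n$, $Z_i=\bar w_iY_i$ and $O_i=\bar w_i(I-P_{e_i})$.
\end{proof}

We call the pair $(\psi,e)$ \emph{$\nu$-regular} if
\[
\max_iq_i\le3/4,\qquad\E N=\sum_iq_i\le\nu,\qquad\Var N\le\nu.
\]
The last lemma reduces product testing to regular pairs.

\begin{lemma}\label{lem:screen}
There are absolute constants $C_0,C_1$ with the following property. Let $T\ge C_0(d+\log n+\eps^{-2})$ and $\nu:=C_1nd/T$. Suppose that a local procedure with $r$ rounds is given $e$ and at most $4T$ copies of $\psi$. Suppose also that, for every $\nu$-regular pair, it accepts with probability at least $0.9$ if $\Delta(\psi)=0$, and rejects with probability at least $0.9$ if $\Delta(\psi)\ge\eps^2/4$. Then there is a local $\eps$-tester with $r+1$ rounds and $O(T)$ copies.
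\end{lemma}

\begin{proof}
Put $\mu:=\nu/7200$, $K:=10^4T$ and $\Lambda:=300K\mu$. In the first round, apply the Haar measurement at every site of $T$ copies, and let $e_i$ be a top eigenvector of the average of the $\hat\rho_i$. Then run the given procedure on fresh copies. In parallel with its first round, measure $Y$ on $K$ further pairs of copies. For each pair, with counts $N$ and $N'$, form $Z:=(N-N')^2+N'$. We say that the \emph{screening passes} if the $K$ values of $Z$ sum to at most $\Lambda$, and at every site at most half of the $2K$ bits equal one. The tester accepts if the screening passes and the procedure accepts.

\emph{Product states.} Here $q_i=D(e_i,\phi_i)^2$. For large $C_0$ and $C_1$, Lemma~\ref{lem:haar}(ii), a union bound and Markov's inequality show that $\max_iq_i\le1/4$ and $\sum_iq_i\le\mu$ with probability at least $0.98$. Fix such an $e$. The $Y_i$ are independent, so $\Var N\le\mu$, the pair is regular, and $\E Z\le3\mu$. By the inequalities of Markov and Hoeffding, the screening passes with probability at least $0.98$. The tester therefore accepts with probability at least $0.86$.

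\emph{States with $\Delta(\psi)\ge\eps^2$.} Fix any $e$. We may assume that the screening passes with probability more than $0.01$. By Hoeffding's inequality, this forces $q_i\le0.6$ for all $i$. It also gives $(\E\exp(-Z/\Lambda))^K\ge0.01\exp(-1)\ge\exp(-6)$, and hence $\E(1-\exp(-Z/\Lambda))\le6/K$. Since $1-\exp(-z)\ge\min\{z,1\}/2$, we get $\E\min\{Z,\Lambda\}\le12\Lambda/K$. So there is a value $m$ of $N'$ with
\begin{equation}\label{eq:trunc}
\E\min\{(N-m)^2+m,\ \Lambda\}\le12\Lambda/K=3600\mu.
\end{equation}
In particular, the event $\{(N-m)^2+m\le\Lambda\}$ has probability at least $1-12/K$. Project $\psi$ onto the corresponding spectral subspace of $\sum_i(I-P_{e_i})$ and normalize, calling the result $\psi'$. Then $D(\psi,\psi')^2\le12/K$, and the law of $Y$ under $\psi'$ is its law under $\psi$ conditioned on this event.

Under $\psi'$ we thus have $\max_iq_i\le3/4$ and, by \eqref{eq:trunc}, $\E[(N-m)^2+m]\le7200\mu=\nu$. The latter bounds $\Var N$. It also bounds $\E N$, because $N\le(N-m)^2+m$ for integers. So $(\psi',e)$ is regular. By the triangle inequality, $\sqrt{\Delta(\psi')}\ge\eps-\sqrt{12/K}\ge\eps/2$, so the procedure rejects $\psi'$ with probability at least $0.9$. By \eqref{eq:Dprod}, $4T$ copies of $\psi$ and of $\psi'$ are within trace distance $\sqrt{48T/K}<0.07$. Hence the procedure rejects $\psi$ with probability at least $0.83$.
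\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(i)}\label{sec:upper1}
Let $T:=\lceil C\sqrt{nd}\,\eps^{-2}\rceil$. We treat the cases $n<c_0\eps^4d$ and $n\ge c_0\eps^4d$ separately. The absolute constant $c_0\le1$ is chosen small enough, and then $C$ is chosen large enough. Implied constants do not depend on $c_0$ or $C$.

\medskip\noindent\textbf{Case 1: $n<c_0\eps^4d$.}
Draw an independent Haar random orthonormal basis for each site, and measure all $T$ copies in these bases. Let $c_i$ be the fraction of the $\binom T2$ pairs of copies whose outcomes agree at site $i$, and put $V_i:=(d+1)c_i-1$. Reject if $\sum_i(1-V_i)>\eps^2/2$.

For a Haar random basis $(u_x)_{x\in[d]}$ we have $\E\sum_xP_{u_x}^{\otimes2}=(I+F_{12})/(d+1)$. So, averaged over the basis, the observable $V_i$ becomes the mean $\bar F_i$ of the $\binom T2$ swaps at site $i$. Thus $\E V_i=\tr\rho_i^2$, and the statistic has mean
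\[
G:=\sum_i(1-\tr\rho_i^2)\ge S\ge\Delta,
\]
which is zero for product states.

\emph{Covariances.} The bases are independent. Hence, for $i\ne j$, $\Cov(V_i,V_j)$ equals the covariance of the commuting observables $\bar F_i$ and $\bar F_j$ in $\psi^{\otimes T}$. A single swap at site $i$ has variance $1-(\tr\rho_i^2)^2\le2(1-\tr\rho_i^2)$. Swaps of disjoint pairs are uncorrelated, and a given pair meets at most a fraction $4/T$ of all pairs. So $\bar F_i$ has variance at most $8(1-\tr\rho_i^2)/T$. By the Cauchy--Schwarz inequality, $\sum_{i\ne j}\Cov(V_i,V_j)\le8nG/T$.

\emph{Variances.} Fix $i$, and put $r_x:=u_x^*\rho_iu_x$ and $a:=1+\tr\rho_i^2\le2$. Then $\E r_x^2=a/(d(d+1))$ and $\E r_x^k\le k!/d^k$. Given the basis, the variance of $c_i$ is $O(T^{-1}\sum_xr_x^3+T^{-2}\sum_xr_x^2)$, which contributes $O(1/T+d/T^2)$ to $\Var V_i$. Given $u_1$, the vector $u_2$ is uniform in $u_1^\perp$, so $\E[r_2^2\mid u_1]\le a/(d(d-1))$. Therefore
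\[
\Var\Big(\sum_xr_x^2\Big)\le\frac{24}{d^3}+\frac{a^2}{d(d+1)}-\frac{a^2}{(d+1)^2}\lesssim\frac1{d^3}.
\]
Altogether, $\Var V_i\lesssim1/d+1/T+d/T^2\lesssim1/d+d/T^2$.

Since $n\le d$, we have $n/T\le\eps^2/C$. The variance of the statistic is thus
\[
O\Big(\frac nd+\frac{nd}{T^2}+\frac{nG}T\Big)=O\big((c_0+C^{-2})\eps^4+\eps^2G/C\big).
\]
By Chebyshev's inequality, the test is correct with probability at least $2/3$ both when $G=0$ and when $G\ge\eps^2$.

\medskip\noindent\textbf{Case 2: $n\ge c_0\eps^4d$.}
Now $T\ge C\max\{\sqrt{c_0}\,d,\sqrt n,\eps^{-2}\}$, so Lemma~\ref{lem:screen} applies. It suffices to give a one-round procedure for $\nu$-regular pairs. Put $v_i:=(I-P_{e_i})\rho_ie_i$ and
\[
G:=\sum_ie_i^*(\rho_i-\rho_i^2)e_i=\sum_iq_i-\sum_iq_i^2-\sum_i\|v_i\|^2.
\]
For product states $G=0$. In general $\rho_i-\rho_i^2\succeq p_i\rho_i$, so by regularity
\begin{equation}\label{eq:G}
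G\ge\sum_ip_i(1-q_i)\ge S/4\qquad\text{and}\qquad\sum_i\big(q_i^2+\|v_i\|^2\big)\le\sum_iq_i\le\nu.
\end{equation}

For independent copies $Z^1,\ldots,Z^T$ of a random vector $Z$ with covariance $\Sigma$, the U-statistic $\mathcal U(Z):=\frac1{T(T-1)}\sum_{s\ne t}\ip{Z^s}{Z^t}$ has mean $\|\E Z\|^2$. Expanding around $\E Z$ gives
\begin{equation}\label{eq:ustat}
\Var\mathcal U(Z)\le\frac{4\|\Sigma\|\,\|\E Z\|^2}T+\frac{2\|\Sigma\|\tr\Sigma}{T(T-1)}.
\end{equation}
Measure $Y$ on $T$ copies and $X$ on $T$ other copies. Let $\bar N$ be the average of the counts $N$, and let $X^\perp:=((I-P_{e_i})X_i)_{i\in[n]}$, which has mean $(v_i)_{i\in[n]}$. Then
\[
\hat G:=\bar N-\mathcal U(Y)-\mathcal U(X^\perp)
\]
is an unbiased estimator of $G$. Reject if $\hat G>\eps^2/32$.

By regularity, \eqref{eq:G}, \eqref{eq:ustat} and Lemma~\ref{lem:fluct}(ii),
\[
\Var\hat G\lesssim(1+S)\Big(\frac\nu T+\frac{nd}{T^2}\Big)\lesssim\frac{(1+S)\eps^4}{C^2}.
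\]
If $\Delta=0$, then $G=S=0$ and the variance is $O(\eps^4/C^2)$. If $\Delta\ge\eps^2/4$, then $S\ge\eps^2/4$ by \eqref{eq:compare}. In that case $G$ exceeds the threshold by at least $S/8$, and the variance is $O(S^2/C^2)$. In both cases Chebyshev's inequality bounds the error probability by $0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(ii)}\label{sec:upper2}
Let $T:=\lceil C((nd)^{2/3}\eps^{-4/3}+\eps^{-2})\rceil$ for a large absolute constant $C$, on which implied constants do not depend. The assumption $\eps\le(nd)^{-1/4}$ gives $T\ge Cnd$. Hence Lemma~\ref{lem:screen} applies, and $\nu\le C_1/C$ is as small as we wish. It suffices to give a two-round procedure for $\nu$-regular pairs. For such pairs, \eqref{eq:compare} and $p_i\le q_i$ give $\Delta\le S\le\nu$. The procedure is as follows.
\begin{enumerate}
\item Measure $X$ on $T$ copies. Let $f_i$ be the normalized $i$-th block of the average (any state, if the block is zero). Obtain $f_1',\ldots,f_n'$ in the same way from $T$ other copies.
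\item Repeat the following $T$ times. Draw $L\subseteq[n]$ uniformly and let $R:=[n]\setminus L$. On a fresh copy, measure $\{P_{f_i},I-P_{f_i}\}$ for $i\in L$ and $\{P_{f_i'},I-P_{f_i'}\}$ for $i\in R$. Let $J_L$ be the indicator that all sites of $L$ give the first outcome, and define $J_R$ likewise. Obtain $J_L'$ and $J_R'$ by the same measurement on another copy. Record $W:=\frac12(J_L-J_L')(J_R-J_R')$.
\end{enumerate}
Reject if the average of the $T$ values of $W$ exceeds $\eps^2/256$.

Given $f$ and $f'$, the mean of $W$ is $\kappa:=2^{-n}\sum_L\kappa_L$, where $\kappa_L:=\Cov(J_L,J_R)$. For product states $\kappa=0$. We show that in general $\kappa\ge\Delta/32$ with high probability. Step~1 locates the centre of the estimates $f_i$. Step~2 bounds $\kappa_L$ from below up to an interference term, and Step~3 shows that this term is small. Step~4 concludes.

\medskip\noindent\textbf{Step 1: the centre of the estimates.}
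Let $g_i:=\rho_ie_i$, so that $\|g_i\|\ge1-q_i\ge1/4$. Put $\chi_i:=g_i/\|g_i\|$ and $\chi:=\otimes_i\chi_i$. We claim that
\begin{equation}\label{eq:centre}
D(\chi,\psi)^2\lesssim\Delta.
\end{equation}
Let $\theta=\otimes_i\theta_i$ be a closest product state to $\psi$. Take any $w_i\perp\theta_i$ with $\sum_i\|w_i\|^2=1$. Put $O:=\sum_ie_iw_i^*$, the $i$-th term acting on site $i$, and $m:=\ip\psi{O\psi}=\sum_i\ip{w_i}{g_i}$. Since $O\theta=0$,
\[
|m|\sqrt{1-\Delta}=|\ip{(O-m)^*\psi}\theta|\le\|(O-m)^*\psi\|\sqrt\Delta\lesssim\sqrt\Delta.
\]
The first inequality holds because $(O-m)^*\psi\perp\psi$, and the second is Lemma~\ref{lem:fluct}(i) applied to $O^*$. Maximizing over $(w_i)$ gives $\sum_i\|(I-P_{\theta_i})g_i\|^2\lesssim\Delta$. Hence $\sum_iD(\chi_i,\theta_i)^2\lesssim\Delta$, and \eqref{eq:centre} follows from \eqref{eq:Dprod} and the triangle inequality.

Write the $i$-th block of the first average as $\|g_i\|(\chi_i+\zeta_i)$. By Lemma~\ref{lem:fluct}(ii), the vector $\zeta=(\zeta_i)\in\C^{nd}$ satisfies
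\begin{equation}\label{eq:zeta}
\E\zeta=0,\qquad\|\Cov(\zeta)\|\lesssim1/T,\qquad\E\|\zeta\|^2\lesssim nd/T.
\end{equation}
So the event $\Gc:=\{\|\zeta\|^2\le C_2\nu\}$ has probability at least $0.99$ for a suitable absolute constant $C_2$. On $\Gc$ we have $\sum_iD(f_i,\chi_i)^2\le\|\zeta\|^2\lesssim\nu$. Let $\Gc'$ be the corresponding event for $f'$.

\medskip\noindent\textbf{Step 2: the covariance across a fixed cut.}
If $L$ or $R$ is empty, then $W=\kappa_L=p_L=0$, and we set $\gamma_L:=0$. Otherwise put $p:=p_L\le\Delta$ and take a Schmidt decomposition
\[
\psi=\sqrt{1-p}\,\lambda_L\otimes\lambda_R+\sqrt p\,\xi,\qquad\xi\in\lambda_L^\perp\otimes\lambda_R^\perp,\quad\|\xi\|=1.
\]
Write $\chi_L:=\otimes_{i\in L}\chi_i$, and define $\chi_R$, $f_L$ and $f_R'$ in the same way. By \eqref{eq:centre}, the triangle inequality and \eqref{eq:Dprod},
\begin{equation}\label{eq:schmidt}
D(\chi_L,\lambda_L)^2\lesssim\Delta,\qquad D(\chi_R,\lambda_R)^2\lesssim\Delta.
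\end{equation}
Put
\[
\alpha_L:=(I-P_{\lambda_L})f_L,\qquad\alpha_R:=(I-P_{\lambda_R})f_R',\qquad\gamma_L:=\ip{\alpha_L\otimes\alpha_R}\xi.
\]
On $\Gc\cap\Gc'$, both $\|\alpha_L\|^2$ and $\|\alpha_R\|^2$ are $O(\nu)$. Let $b:=(1-\|\alpha_L\|^2)(1-\|\alpha_R\|^2)$. Given $f$ and $f'$,
\begin{gather}
\E J_LJ_R=|\ip{f_L\otimes f_R'}\psi|^2\ge(1-p)b-2\sqrt p\,|\gamma_L|,\notag\\
(1-p)(1-\|\alpha_L\|^2)\le\E J_L\le(1-p)(1-\|\alpha_L\|^2)+p\|\alpha_L\|^2,\label{eq:JL}
\end{gather}
and \eqref{eq:JL} also holds for $R$. Hence $\E J_L\,\E J_R\le(1-p)^2b+p(\|\alpha_L\|^2+\|\alpha_R\|^2)$. On $\Gc\cap\Gc'$, for small $\nu$, we obtain
\begin{equation}\label{eq:kappa}
\kappa_L\ge p\big((1-p)b-\|\alpha_L\|^2-\|\alpha_R\|^2\big)-2\sqrt p\,|\gamma_L|\ge\frac p2-2\sqrt p\,|\gamma_L|\ge\frac{p_L}4-4|\gamma_L|^2.
\end{equation}

\medskip\noindent\textbf{Step 3: the interference term.}
We claim that
\begin{equation}\label{eq:gamma}
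\E\big[\mathbf 1_{\Gc\cap\Gc'}|\gamma_L|^2\big]\lesssim\Delta^2+nd/T^2.
\end{equation}
Put $\Sigma_L:=\E[\mathbf 1_\Gc\,\alpha_L\alpha_L^*]$ and $\Sigma_R:=\E[\mathbf 1_{\Gc'}\alpha_R\alpha_R^*]$. Since $f$ and $f'$ are independent, the left side of \eqref{eq:gamma} equals $\xi^*(\Sigma_L\otimes\Sigma_R)\xi\le\|\Sigma_L\|\|\Sigma_R\|$. By symmetry, it suffices to prove $\|\Sigma_L\|\lesssim\Delta+\sqrt{nd}/T$.

Let $\beta:=(I-P_{\chi_L})f_L$. By \eqref{eq:schmidt}, $\|\alpha_L-\beta\|^2\lesssim\Delta$. With tildes marking an independent replica of the first batch, we get
\begin{equation}\label{eq:Sigma}
\|\Sigma_L\|\lesssim\Delta+\|\E[\mathbf 1_\Gc\,\beta\beta^*]\|_F=\Delta+\Big(\E\big[\mathbf 1_{\Gc\cap\tilde\Gc}|\ip\beta{\tilde\beta}|^2\big]\Big)^{1/2}.
\end{equation}
Decompose $\zeta_i=\eta_i\chi_i+\zeta_i^\perp$ with $\zeta_i^\perp\perp\chi_i$. On $\Gc$, the state $f_i$ equals $\chi_i+\zeta_i^\perp/(1+\eta_i)$ times a scalar of modulus at most one. So on $\Gc\cap\tilde\Gc$,
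\[
|\ip\beta{\tilde\beta}|\le\Big|\prod_{i\in L}(1+z_i)-1\Big|,\qquad
z_i:=\frac{y_i}{(1+\bar\eta_i)(1+\tilde\eta_i)},\qquad y_i:=\ip{\zeta_i^\perp}{\tilde\zeta_i^\perp}.
\]
On this event the sums $\sum_i|\eta_i|^2$, $\sum_i|\tilde\eta_i|^2$ and $\sum_i|y_i|$ are all $O(\nu)$, hence small. In particular $|z_i-y_i|\lesssim(|\eta_i|+|\tilde\eta_i|)|y_i|$. Using $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, and then the Cauchy--Schwarz inequality,
\[
|\ip\beta{\tilde\beta}|\lesssim\Big|\sum_{i\in L}z_i\Big|+\sum_{i\in L}|z_i|^2\lesssim\Big|\sum_{i\in L}y_i\Big|+\Big(\sum_{i\in L}|y_i|^2\Big)^{1/2}.
\]
By \eqref{eq:zeta},
\[
\E\Big|\sum_{i\in L}y_i\Big|^2=\big\|\Cov\big((\zeta_i^\perp)_{i\in L}\big)\big\|_F^2\lesssim\frac{nd}{T^2},\qquad
\sum_{i\in L}\E|y_i|^2=\sum_{i\in L}\|\Cov(\zeta_i^\perp)\|_F^2\lesssim\frac{nd}{T^2}.
\]
Together with \eqref{eq:Sigma}, this proves \eqref{eq:gamma}.

\medskip\noindent\textbf{Step 4: conclusion.}
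Condition on $f$ and $f'$ such that $\Gc\cap\Gc'$ holds. The variable $W$ takes values in $\{0,\pm\frac12\}$. The value $-\frac12$ requires the indicator of $L$ to vanish on one copy and the indicator of $R$ to vanish on the other. By \eqref{eq:JL}, this has probability $O(\nu^2)$. Hence
\begin{equation}\label{eq:W}
\E W^2=\tfrac12\kappa+\tfrac12\P\big(W=-\tfrac12\big)\le\tfrac12\kappa+O(\nu^2).
\end{equation}
Also, by the choice of $T$,
\begin{equation}\label{eq:T}
\frac{\nu^2}T\lesssim\frac{(nd)^2}{T^3}\le\frac{\eps^4}{C^3},\qquad\frac1T\le\frac{\eps^2}C.
\end{equation}

Suppose that $\Delta=0$. Then $\kappa=0$, and on $\Gc\cap\Gc'$ the average of the $W$ has variance $O(\eps^4/C^3)$. For large $C$ the procedure accepts with probability at least $0.9$.

Suppose that $\Delta\ge\eps^2/4$. Then $\Delta^2+nd/T^2\lesssim\nu\Delta+\nu/T\lesssim\nu\Delta$. By \eqref{eq:gamma} and Markov's inequality, with probability at least $0.97$ the event $\Gc\cap\Gc'$ holds and $2^{-n}\sum_L|\gamma_L|^2\lesssim\nu\Delta$. Since $\tr\rho_L^2\ge1-2p_L$ and $\Delta\le\nu$ is small, \eqref{eq:HM} gives $2^{-n}\sum_Lp_L\ge h/2\ge\Delta/4$. Averaging \eqref{eq:kappa} over $L$ then yields
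\[
\kappa\ge\Delta/16-O(\nu\Delta)\ge\Delta/32\ge\eps^2/128,
\]
which is twice the threshold. By \eqref{eq:W} and \eqref{eq:T}, the average of the $W$ has variance $O(\kappa^2/C)$. For large $C$, Chebyshev's inequality shows that the procedure rejects with probability at least $0.9$. It uses $4T$ copies and two rounds, so Lemma~\ref{lem:screen} completes the proof. \qed

\end{document}
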